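# THE PLATEAU OF THE DOMAIN SPLITTING PLOT AND OPTIMAL SMOOTHING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Domain Splitting fits lines on $m$ equal subdomains and plots the pooled residual mean square against $m$. As a heuristic for variance estimation, Müller and Zhao (1999) proposed locating the flattest window of this plot. We find the limit law of that location for univariate equidistant designs. In two models the rule selects the order of $m$ that is optimal for estimating the regression function, although it uses no penalty and no noise level. In the first, the function is twice continuously differentiable and its piecewise linear projections do not coincide throughout any window. The errors are i.i.d. with four moments, or belong to a class of heteroscedastic and correlated sequences. Windows of at least five points then give the order $n^{1/5}$. In the second, the function is a fractional Brownian path with index $H$, observed in normal white noise. Windows of at least four points then give $n^{1/(2H+1)}$. A related rule attains the oracle loss asymptotically for every nonlinear, twice continuously differentiable function, for errors in the same class with constant long-run variance. In both models we also determine when the Müller–Zhao variance estimator is efficient.

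*Key words and phrases:* Correlated errors, diagnostic plot, minimum volatility, Poisson limit, smoothing parameter, variance estimation.

## 1. Introduction

Suppose that data are generated by

$$y_p=g(x_p)+\varepsilon_p,\qquad x_p=p/n,\quad p=1,\dots,n. \tag{1.1}$$

A common way to choose the complexity of a fit is to plot the residual mean square against the complexity and see where the plot levels off. Müller and Zhao (1999), building on Breiman and Meisel (1976), made this precise for lines fitted on $m$ equal subdomains. They find the five consecutive values of $m$ over which the plot varies least, adjust this choice by $F$-tests, and read off an estimate of the error variance. Their support for the rule came from simulations. They also suggested that the plot could supply a smoothing parameter for estimating $g$.

It is not evident that such a rule should work. The expected plot becomes flatter as $m$ grows, and nothing penalizes large $m$. For nested models, we show that the flattest window lies at $m$ of order $n$ even when the smallest model is correct and the errors are i.i.d. normal.

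Domain Splitting behaves differently because its models are not nested. The partitions into $m$ and $m+1$ subdomains are out of phase on most of the domain, so a fixed fraction of the random variation in the fit is renewed at every step. For errors with variance $\sigma^2$, a step of the residual sum of squares then has variance of order

$$\sigma^2\,(\text{sum of squared biases}+m\sigma^2).$$

Up to constants, this is the risk of the fit. Near the optimal $m$, these random steps are much larger than the trend. The plot therefore looks flattest where it is least jagged, which is where the risk is of smallest order. Our theorems make this precise.

The closest earlier theory concerns the quasi-optimality criterion for inverse problems, which minimizes the distance between successive estimates. Bakushinskii (1984) showed that rules which ignore the noise level fail in the worst case under deterministic noise. Kindermann and Neubauer (2008) obtained convergence under additional conditions. Bauer and Reiß (2008) proved rate optimality on average over a Gaussian prior, for nested spectral cut-off estimators on a geometric grid. Their criterion has an expectation comparable to the risk. The plateau rule is instead governed by the rare event that several noisy ordinates nearly coincide. It is an instance of the minimum volatility idea of Politis, Romano and Wolf (1999).

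Other uses of residual curves are surveyed by Arlot (2019). The variance of increments of selection criteria was studied by Arlot and Lerasle (2016). For the difficulty of smoothing under correlated errors, see Hart (1991) and Opsomer, Wang and Yang (2001); for penalized piecewise polynomial fits in that setting, see Caron Parte, Dedecker and Michel (2026). We know of no earlier asymptotic analysis of the Müller–Zhao rule.

Section 2 gives definitions and two examples. Section 3 contains the limit law for smooth functions and the rule that attains the oracle loss. Rough functions are treated in Section 4 and variance estimation in Section 5. Section 6 discusses the scope of the results. Proofs are in Appendices A and B.

## 2. The Plateau Rule

We identify a function with the vector of its values at the design points. Let $P_m$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are linear on each of the cells $((j-1)/m,j/m]$, $1\le j\le m$, and let $Q_m=I-P_m$. For $m\le n/3$, put

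$$S_m=\|Q_my\|^2,\qquad \hat\sigma_m^2=\frac{S_m}{n-2m},\qquad L(m)=\frac1n\|P_my-g\|^2 .$$

The oracle loss is $L_{\min}=\min_{m\le n/3}L(m)$. For a fixed integer $w\ge1$, define

$$R_m=\max_{0\le i\le w}\hat\sigma^2_{m+i}-\min_{0\le i\le w}\hat\sigma^2_{m+i},\qquad m^*=\mathop{\arg\min}_{1\le m\le [n/3]-w}R_m. \tag{2.1}$$

Ties go to the smallest index. Müller and Zhao take $w=4$.

We use the following assumptions.

**(M1)** The function $g$ has two continuous derivatives on $[0,1]$.

**(M2)** We have $\varepsilon_p=\zeta_p+\eta_p$, where the $\zeta_p$ are centered and are independent of each other and of $(\eta_p)$. The variances of the $\zeta_p$ are bounded away from zero, and their fourth moments are bounded. Also $s_n^2=n^{-1}\sum\varepsilon_p^2=O_P(1)$.

**(M3)** There is a positive Lipschitz function $v$ on $[0,1]$ and, on a suitable probability space, independent variables $z_p\sim\mathcal N(0,v(x_p))$, such that

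$$\Delta_n=\max_{k\le n}\Big|\sum_{p\le k}(\varepsilon_p-z_p)\Big|=o_P(n^{1/4}).$$

Centered, nondegenerate i.i.d. errors with a finite fourth moment satisfy (M2) and (M3), with $v\equiv\sigma^2$. Here (M3) is the strong approximation theorem of Komlós, Major and Tusnády (1976). By summation by parts, such errors may be multiplied by a positive Lipschitz function of $x_p$. Stationary normal ARMA errors with a positive spectral density also qualify, and then $v$ is the long-run variance. None of the rules below uses $v$.

Let $\Pi_m$ be the analogue of $P_m$ in $L^2[0,1]$, and let $b(m)=\int(g-\Pi_mg)^2$. We say that $g$ has a *blind window* if, for some $m$,

$$\Pi_mg=\Pi_{m+1}g=\dots=\Pi_{m+w}g.$$

Consecutive partitions share no interior cut point, so the common projection must be the global least squares line $\Pi_1g$. Thus a window is blind precisely when none of its fits captures any of the lack of fit. For linear $g$, every window is blind.

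**Example 1.** For a parabola, $b(m)$ is proportional to $m^{-4}$, so no window is blind.

**Example 2.** For $g(x)=\cos(120\pi x)$ we have $\Pi_1g=\dots=\Pi_5g=0$. When $w=4$, the first window is blind.

## 3. Asymptotic Behavior

Write $\vartheta(u)=\{u\}(1-\{u\})$, where $\{u\}$ is the fractional part of $u$, and put

$$\chi=2-8\vartheta+24\vartheta^2-8\vartheta^3,\qquad \kappa=2-\int_0^1\chi=\frac{62}{105}.$$

For integers $k$ and $t>0$, let

$$\gamma_k(t)=2t\int_0^1v(x)^2\chi(kx)\,dx+\frac1{180\,t^4}\int_0^1v(x)g''(x)^2\{1-30\vartheta(kx)^2\}\,dx .$$

Let $\Gamma(t)$ be the $w\times w$ matrix with entries $\gamma_{i-j}(t)-\gamma_i(t)-\gamma_j(t)+\gamma_0(t)$. For nonlinear $g$, the asymptotically optimal number of subdomains is $t_0n^{1/5}$, where

$$t_0=\Big(\int (g'')^2\Big/\,360\!\int v\Big)^{1/5}.$$

**Theorem 1.** *Assume* (M1)–(M3) *and $w\ge4$.*

(a) *If $g$ has no blind window, then $m^*/n^{1/5}\to T$ in distribution, where $T$ has density proportional to $\{\det\Gamma(t)\}^{-1/2}$ on $(0,\infty)$. Moreover, with $U=T/t_0$,*

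$$L(m^*)/L_{\min}\to(4U+U^{-4})/5\quad\text{in distribution}. \tag{3.1}$$

(b) *If $g$ has a blind window, in particular if $g$ is linear, then $m^*=O_P(1)$.*

(c) *If the search in* (2.1) *is restricted to $m\ge\log n$, the conclusions of* (a) *hold for every nonlinear $g$.*

In Example 1 with constant $v$, the density of $U$ is proportional to $(\kappa u+u^{-4})^{-w/2}$. This law depends on neither the curvature nor the error process.

The next result shows that both a minimal window length and the lack of nesting are needed.

**Theorem 2.** *Let the errors be i.i.d. $\mathcal N(0,\sigma^2)$.*

(a) *Assume* (M1) *and that $g$ has no blind window. For $w=3$, the conclusions of Theorem* 1(a) *hold. For $w\le2$, $L(m^*)/L_{\min}\to\infty$ in probability.*

(b) *Replace the $P_m$ by any nested orthogonal projections of rank $2m$, and suppose that $P_1g=g$. For every $w\ge2$, $m^*/n$ has a limit law with density proportional to $(1-2t)^w$ on $(0,1/3)$.*

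A window of fixed length measures the jaggedness of the plot only roughly, which is why the limit in (3.1) is random. Averaging removes this randomness. With $d_k=\lceil k^{1/3}\rceil$, define the *roughness* of the plot by

$$V(m)=\frac1m\sum_{m<k\le2m}(\hat\sigma^2_{k+d_k}-\hat\sigma^2_k)^2 .$$

Let $\tilde m$ be the integer nearest to

$$(186/245)^{1/5}\mathop{\arg\min}_{\log n\le m\le\sqrt n}V(m).$$

**Theorem 3.** *Assume* (M1)–(M3) *with constant $v$. For every nonlinear $g$,*

$$\tilde m/(t_0n^{1/5})\to1\quad\text{and}\quad L(\tilde m)/L_{\min}\to1\qquad\text{in probability}.$$

Thus the graph alone yields an asymptotically optimal smoothing parameter. One numerical constant serves for all these error processes, and no pilot fit or estimate of the correlation is required.

## 4. Rough Regression Functions

The exponent $1/5$ is not built into the plateau rule. To show this, we use an average case formulation like that of Bauer and Reiß (2008).

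**(M4)** We have $g=\tau B_H$, where $\tau>0$ and $B_H$ is standard fractional Brownian motion with $0<H<1$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $B_H$.

Probabilities now refer to both $g$ and the errors.

**Theorem 4.** *Assume* (M4) *and $w\ge3$, and put $N=(n\tau^2/\sigma^2)^{1/(2H+1)}$. Then $m^*/N$ has a limit law on $(0,\infty)$ with density proportional to*

$$\big(2\kappa t+a_Ht^{-2H}+b_Ht^{-4H-1}\big)^{-w/2},$$

*where $a_H\ge0$ and $b_H>0$ depend only on $H$. Moreover, $L(m^*)/L_{\min}=O_P(1)$.*

The unchanged rule (2.1) therefore adapts to the unknown $H$, $\tau$ and $\sigma$.

## 5. Variance Estimation

The second step of the Müller–Zhao procedure takes $\hat m$ to be the smallest $m<m^*$ with

$$S_m-S_{m^*}\le2(m^*-m)\,F_{2m^*-2m;\,n-2m^*;\,0.95}\;\hat\sigma^2_{m^*}, \tag{5.1}$$

where $F$ denotes the indicated quantile of the $F$ distribution. If there is no such $m$, then $\hat m=m^*$. We compare $\hat\sigma^2_{\hat m}$ with $s_n^2$, the estimate available if the errors could be observed.

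**Theorem 5.** (a) *Assume* (M1)–(M3) *and $w\ge4$. Then $\hat\sigma^2_{\hat m}-s_n^2$ is $O_P(n^{-1})$ if $g$ is linear, and $O_P(n^{-4/5})$ if $g$ has no blind window. If $g$ is nonlinear and has a blind window, the difference is bounded away from zero in probability.*

(b) *Assume* (M4) *and $w\ge3$. Then $n^{2H/(2H+1)}(\hat\sigma^2_{\hat m}-s_n^2)$ is positive with probability tending to one, and is bounded away from zero and infinity in probability.*

For i.i.d. errors, the first two cases of (a) give

$$\sqrt n(\hat\sigma^2_{\hat m}-\sigma^2)\to\mathcal N(0,E\varepsilon_1^4-\sigma^4).$$

We call this efficiency. It explains the finding of Müller and Zhao that protection against bias costs almost nothing. In the remaining case, illustrated by Example 2, the estimator is inconsistent.

Under (M4), efficiency holds if and only if $H>1/2$. For $1/4\le H<1/2$ the estimator is not even $\sqrt n$-consistent, whereas the difference estimator of Rice (1984), whose bias is of order $n^{-2H}$, is.

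## 6. Discussion

The plateau rule was designed to find the point at which bias becomes negligible. In the settings above, it finds the point at which the squared bias and the variance of the fitted curve are comparable. This is the right target for smoothing. It is adequate for variance estimation as long as the smoothing risk is $o(n^{-1/2})$.

In Theorem 1(a), $P(T>t)$ is of order $t^{1-w/2}$. The limit in (3.1) therefore has infinite mean for the original choice $w=4$, and finite mean for $w\ge5$. This agrees with the report of Müller and Zhao that $m^*$ sometimes falls too far to the right, and it favors a longer window.

The results under (M1) concern a fixed function and are not uniform over smoothness classes. Multivariate and irregular designs are not covered, nor are errors with long memory. The approximations require the optimal number of subdomains to be large, and we have not studied their accuracy in small samples.

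## Appendix A. Auxiliary Results and Proofs

Positive constants $c,C$ may change from line to line, and $n$ is taken sufficiently large. Write $e(x)=\exp(2\pi\mathrm ix)$ and

$$Z_m=(S_{m+i}-S_m)_{1\le i\le w}.$$

Let $\operatorname{rg}(z)$ be the range of $\{0,z_1,\dots,z_w\}$, which is a norm on $\mathbb R^w$. We use throughout

$$(n-2m-2i)(\hat\sigma^2_{m+i}-\hat\sigma^2_m)=S_{m+i}-S_m+2i\hat\sigma^2_m,\qquad \max_m\hat\sigma_m^2\le\frac3n\|y\|^2=O_P(1). \tag{A.1}$$

The first lemma quantifies the lack of nesting.

**Lemma 1.** *Fix $K\ge2$ and $\Lambda>1$. There are constants $\ell_0,c,C$ with the following property. Let $m_1<\dots<m_K\le\Lambda m_1$, $\ell=n/m_1$ and $A=\sum a_iP_{m_i}$, where $a\ne0$. Suppose that* (i) *$n/m_K\ge\ell_0$, or* (ii) *the $m_i$ are consecutive and $m_K\le n/3$.*

*Then there are at least $cm_1$ pairs $(I_k,J_k)$ of mutually disjoint index sets, with sizes in $[c\ell,C\ell]$, such that $A$ vanishes on $I_k\times J_l$ for $k\ne l$. On each $I_k\times J_k$, the entries of $A$ have a common sign and modulus in $[c|a|/\ell,\,C|a|/\ell]$.*

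**Proof.** On a cell with $k$ points, in centered integer coordinates, the projection has entries

$$\frac1k+\frac{12pq}{k(k^2-1)}. \tag{A.2}$$

These are at most $4/k$ in modulus, which gives the upper bound.

*Case* (i). Choose $s$ to maximize $17^{-i}|a_i|$. Then $|a_s|\ge c|a|$ and $\sum_{i<s}|a_i|\le|a_s|/16$. Put $m=m_s$ and $\eta=1/(28K)$. The *middle* of the $j$th cell of this partition is $[(j-1+\eta)/m,(j-\eta)/m]$.

For any $m'>m$, at most a fraction $14\eta$ of the middles contain no multiple of $1/m'$. To see this, first let $m'\ge(1+3\eta)m$. Then every middle has length at least $1/m'$. Otherwise $\gcd(m,m')\le m'-m<3\eta m$, so $jm'/m$ is uniformly distributed modulo one on a grid of spacing less than $3\eta$. Each cell contains a multiple of $1/m'$. If its middle does not, then at one of its endpoints $j/m$ the number $jm'/m$ is within $2\eta$ of an integer. This occurs for at most a fraction $7\eta$ of the endpoints, proving the claim.

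Hence at least half the cells have, in their middle, a cut point of every partition $m_i$ with $i>s$. For such a cell, let $I$ and $J$ be the design points in its first and last subintervals of length $\eta/m$. On $I\times J$, the projections with $i>s$ vanish. If $\ell_0$ is large, (A.2) shows that the entries of $P_m$ there are at most $-1/k$. The terms with $i<s$ contribute at most $|a_s|/(2k)$ in modulus. Retain every $\lceil\Lambda+2\rceil$th of these cells, so that no cell of any partition meets two of them.

*Case* (ii). We may assume that $n/m_K<\ell_0$, so the cells have bounded size. Let $u_m(p)$ indicate that a cell of partition $m$ ends at index $p$. Equivalently, $(-pm\bmod n)<m$. We first show that

$$\sum_p\Big\{\sum_ia_iu_{m_i}(p)\Big\}^2\ge cn|a|^2. \tag{A.3}$$

Put $\hat u_m(k)=n^{-1}\sum_pu_m(p)e(kp/n)$ and $q=n/\gcd(m,n)$. This coefficient vanishes unless $k\equiv jm\pmod n$ for some $|j|\le q/2$. In that case, for $j\neq0$, summing a geometric series gives

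$$|\hat u_m(k)|=\frac{|\sin(\pi jm/n)|}{q|\sin(\pi j/q)|}\le\frac1{2|j|}.$$

In particular, $|\hat u_m(m)|\ge\pi^{-1}\sin(\pi m/n)$.

Suppose that (A.3) fails along a sequence. Passing to a subsequence, we may assume that the unit vectors $a$ converge to $a^\circ$, that $m_1/n\to\rho\in(0,1/3]$, and that $\sum_ia_i\hat u_{m_i}(m_l)\to0$ for every $l$. Put $\delta_i=m_i-\rho n$. Choose $l$, constant along a further subsequence, to minimize $|\delta_l|$ subject to $a^\circ_l\ne0$.

There must then be $i\ne l$ with $a_i^\circ\ne0$ and $\hat u_{m_i}(m_l)\not\to0$. Along a subsequence, $m_l=jm_i+kn$ with fixed integers $j\ne1$ and $k$. Dividing by $n$ gives $(1-j)\rho=k$, and therefore $\delta_l=j\delta_i$. Since $0<\rho\le1/3$, we have $|1-j|\ge3$, so $|j|\ge2$. As $\delta_l\ne\delta_i$, it follows that $|\delta_l|>|\delta_i|$. This contradiction proves (A.3).

Now write $A=\sum_Da_DP_D$, summing over distinct cells $D$ regarded as index sets. The corner entry of $P_D$ is $(4-2k)/\{k(k+1)\}$, which is nonzero because $k=|D|\ge3$. Only cells containing $D$ contribute to this entry of $A$. By downward induction on $|D|$, the number $|a_D|$ is at most a constant times the largest modulus of an off-diagonal entry within bounded distance of $D$.

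The sum $\sum_ia_iu_{m_i}(p)$ equals the sum of $a_D$ over cells ending at $p$. By (A.3), its modulus is at least $c|a|$ for at least $cn$ values of $p$. Near each such $p$ there is an off-diagonal entry of modulus at least $c|a|$. A sufficiently separated subfamily gives the required pairs of singletons. ∎

**Lemma 2.** *In the setting of Lemma* 1, *let $y=\mu+\zeta$, with $\mu$ fixed and $\zeta$ as in* (M2). *Put $\varphi(a)=E\exp(\mathrm i\,y^TAy)$. Uniformly in $\mu$:*

(a) *$|\varphi(a)|\le\exp(-cm_1|a|^2)$ for $|a|\le c$.*

(b) *If $\zeta$ is normal, then for all $a$,*

$$|\varphi(a)|\le(1+c|a|^2)^{-cm_1}\exp\{-c\|A\mu\|^2/(1+|a|^2)\}.$$

**Proof.** (a) We use symmetrization, as in Götze (1979). Condition on the errors outside $\bigcup I_k$ and $\bigcup J_k$, and apply the Cauchy–Schwarz inequality once for each of these two sets. With $\tilde\zeta$ the difference of two independent copies of $\zeta$, this gives

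$$|\varphi(a)|^4\le\prod_kE\cos(2Y_k),\qquad Y_k=\sum_{p\in I_k,\,q\in J_k}A_{pq}\tilde\zeta_p\tilde\zeta_q .$$

Lemma 1 implies $EY_k^2\ge c|a|^2$ and $EY_k^4\le C|a|^4$. Now use $\cos x\le1-x^2/2+x^4/24$.

(b) The submatrix of $A$ on $\bigcup I_k\times\bigcup J_k$ is block diagonal, and each block has norm at least $c|a|$. Let $\Sigma=\operatorname{Cov}(\zeta)$. Then at least $cm_1$ eigenvalues $\lambda_j$ of $\Sigma^{1/2}A\Sigma^{1/2}$ have modulus at least $c|a|$, and all have modulus at most $C|a|$. If $\beta_j$ are the corresponding coordinates of $\Sigma^{1/2}A\mu$, then

$$|\varphi(a)|=\prod_j(1+4\lambda_j^2)^{-1/4}\exp\{-2\beta_j^2/(1+4\lambda_j^2)\}.\qquad∎$$

Linear combinations of differences of the $S_m$ have the form $-y^TAy$ with $\sum a_i=0$. The inequality of Esseen (1968) states that every random vector $Z$ in $\mathbb R^w$ satisfies

$$P(|Z|\le r)\le C_wr^w\int_{|u|\le1/r}|Ee^{\mathrm iu^TZ}|\,du.$$

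Conditioning on $y-\zeta$, we obtain from Lemma 2(a)

$$P(|Z_m|\le r)\le C(r/\sqrt m)^w,\qquad r\ge1,\quad m+w\le n/3. \tag{A.4}$$

The next proof combines local limits with factorial moments, as in the study of number partitioning by Borgs, Chayes and Pittel (2001).

**Lemma 3.** *Let $N\to\infty$ with $N/n\to0$. Let $y=\mu+\zeta$, where $\zeta$ is normal as in Lemma* 2 *and independent of $\mu$. Put $X_m=(Z_m+z_0)/\sqrt N$ for a fixed vector $z_0$. Suppose that, for every $k$ and almost all $(t_1,\dots,t_k)$, the vectors $X_{\lceil t_jN\rceil}$ converge jointly to independent $\mathcal N(0,\Gamma(t_j))$ vectors, for some continuous matrix function $\Gamma$.*

*Then $\Gamma(t)\ge ctI$. For $0<\delta<\delta'$, the minimum of $N^{1/w}\operatorname{rg}(X_m)$ over $\delta N\le m\le\delta'N$ is $O_P(1)$. Its location, divided by $N$, has a limit law with density proportional to $\{\det\Gamma(t)\}^{-1/2}$ on $[\delta,\delta']$. These conclusions are unchanged by uniform relative and additive errors $o_P(1)$ in the criterion.*

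**Proof.** Take any fixed number of linearly independent successive differences of the $S_m$ in this range, and divide them by $\sqrt N$. By Lemma 2(b), their joint characteristic function is bounded by $(1+c|u|^2/N)^{-cN}$. For large $N$, this is dominated by a fixed integrable function. The joint densities are therefore uniformly bounded, and weak convergence implies uniform convergence of densities. For a single window at $\lceil tN\rceil$, the exponent may be taken as $-ctN$ with $c$ independent of $t$. This gives $\Gamma(t)\ge ctI$.

Count the points $(m/N,N^{1/w}\operatorname{rg}(X_m))$ in a finite union of bounded rectangles, and consider the $k$th factorial moment of the count. Suppose that $k$ distinct windows form $j<k$ overlapping clusters. There are $O(N^j)$ such configurations. Each requires at least $jw+1$ normalized successive differences to be $O(N^{-1/w})$. Their total contribution is therefore $O(N^{-1/w})$.

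For disjoint windows, each probability is $O(N^{-k})$. Write their sum as an integral over $(t_1,\dots,t_k)$. By convergence of the densities and dominated convergence, it tends to the $k$th power of the measure of the union of rectangles under

$$c_w\{\det\Gamma(t)\}^{-1/2}\,dt\,d(r^w).$$

Thus the means and void probabilities converge to those of a Poisson process with this intensity. By Kallenberg (1973), this implies convergence of the point processes. The limiting process has a unique lowest point over $[\delta,\delta']$, and its location has the stated density. The remaining assertions follow. ∎

For the rest of this appendix, assume (M1), and put $h=g''$ and $N=n^{1/5}$. Let $\psi=1/12-\vartheta/2$. This periodic function has mean zero and Fourier coefficients $\hat\psi_k=(2\pi k)^{-2}$, $k\ne0$.

**Lemma 4.** (a) *As $m\to\infty$ and $n/m\to\infty$, uniformly in $p$,*

$$Q_mg(x_p)=m^{-2}\{h(x_p)\psi(mx_p)+o(1)\}.$$

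(b) *The vector $Q_mg$ has supremum norm $O(m^{-2})$ and total variation $O(m^{-1})$. Also $\|Q_mg\|^2=nb(m)+O(1)$.*

(c) *We can write $b=b_0+b_1$, where $|b_0(m+1)-b_0(m)|\le Cm^{-5}$ and, for each $\delta>0$,*

$$\sum_{\delta N\le m\le N/\delta}b_1(m)^2=o(N^{-8}).$$

**Proof.** Part (a) and the first two bounds in (b) follow from Taylor expansion on each cell and (A.2). On each cell, the residual $g-\Pi_mg$ has supremum and variation $O(m^{-2})$, and is orthogonal to linear functions. Comparing sums with integrals gives $\|g-\Pi_mg\|^2=nb(m)+O(1)$ and $\|P_m(g-\Pi_mg)\|^2=O(1)$. This completes (b).

For (c), let $\mathcal Q$ take residuals from linear fits on the unit cells of the real line. Put $k_s=\mathcal Q(\cdot-s)_+$ and $G(s,s')=\int k_sk_{s'}$. Extend $h$ by zero. Taylor's formula with integral remainder gives

$$b(m)=m^{-3}\iint G(ms,ms+mr)\,h(s)h(s+r)\,ds\,dr .$$

The derivative $\partial_sG(s,s')=-\int_s^\infty k_{s'}$ is Lipschitz in both arguments. Hence $s\mapsto G(s,s+u)$ is periodic with a Lipschitz derivative. Its Fourier coefficients $c_k(u)$ vanish for $|u|\ge1$ and satisfy $|c_k(u)|\le Ck^{-2}$ for $k\neq0$, and $c_0$ is Lipschitz.

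Let $b_0$ be the contribution of $c_0$. Its derivative in $m$ is $O(m^{-5})$. The functions $F_r=h(\cdot)h(\cdot+r)$, $|r|\le1$, form a compact subset of $L^2[0,1]$, so their Fourier tails tend to zero uniformly in $r$. By Minkowski's inequality,

$$\Big\{\sum_m b_1(m)^2\Big\}^{1/2}\le CN^{-3}\sum_{k\ne0}k^{-2}\int_{|r|\le1/(\delta N)}\Big\{\sum_{m\ge\delta N}|\hat F_r(km)|^2\Big\}^{1/2}dr=o(N^{-4}).\qquad∎$$

Call a sequence of pairs $(m,m')$ *nonresonant* if $|km+lm'|\to\infty$ for all integers $(k,l)\ne(0,0)$. This holds if $m\to\infty$ and $m'/m$ has an irrational limit. It also holds if $m'-m\to\infty$ and $m'-m=o(m)$. For continuous $F$, Fourier expansion and the Riemann–Lebesgue lemma give, as $m\to\infty$,

$$\int_0^1F(x)\psi(mx)\psi(m'x)\,dx\to\begin{cases}\frac1{720}\int_0^1F(x)\{1-30\vartheta(kx)^2\}dx,&m'-m=k\text{ fixed},\\0,&(m,m')\text{ nonresonant}.\end{cases}\tag{A.5}$$

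A superscript $0$ denotes a statistic computed from the normal data $g+z$ of (M3). Let $\pi(x,y)$ be the kernel of the projection $I-\mathcal Q$, and put

$$\chi_r(u)=r\int_0^1\!\!\int_0^1\pi(x,y)\,\pi(rx+u,ry+u)\,dx\,dy.$$

This function is continuous in $(r,u)$ and periodic in $u$. Integrating products of the first two Legendre polynomials gives $\chi_1(u)=f_0(u)+f_0(1-u)$ for $0\le u\le1$, where

$$f_0(u)=(1-u)^2+6u^2(1-u)^2+(1-3u+2u^3)^2.$$

This simplifies to $\chi_1=\chi$.

**Lemma 5.** *Let $m/N\to t>0$ and $m'/N\to t'>0$. Then*

$$\frac1N\operatorname{Cov}(S_m^0-\|z\|^2,\,S^0_{m'}-\|z\|^2)\to\begin{cases}\gamma_k(t),&m'-m=k\text{ fixed},\\2t\int v^2\int_0^1\chi_{t'/t},&(m,m')\text{ nonresonant}.\end{cases}$$

*Any finite family of these variables, centered and divided by $\sqrt N$, is asymptotically normal whenever its covariances converge.*

**Proof.** We have $S^0_m-\|z\|^2=\|Q_mg\|^2+2\langle Q_mg,z\rangle-z^TP_mz$. The linear and quadratic terms are uncorrelated. Lemma 4(a) and (A.5) give the covariances of the linear terms. For the quadratic terms, Riemann approximation within each cell gives

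$$2\sum_{p,q}v(x_p)v(x_q)P_m(p,q)P_{m'}(p,q)=2\sum_{j=0}^{m-1}v(j/m)^2\chi_{t'/t}(jm'/m)+o(N).$$

If $m'=m+k$, this is a Riemann sum for the first term of $\gamma_k(t)$. In the nonresonant case, Weyl's criterion shows that the points $(j/m,\{jm'/m\})$ become equidistributed in the unit square.

Finally, every centered and normalized linear combination can be written as $\sum\{\lambda_j(\xi_j^2-1)+\beta_j\xi_j\}$, with independent standard normal $\xi_j$ and $\max|\lambda_j|=O(N^{-1/2})$. Its cumulants of order three and higher tend to zero. ∎

**Proof of Theorem 1.** In Steps 1–4, $g$ is nonlinear. Put $r_n=N^{1/2-1/w}$, so that $r_n\ge N^{1/4}$.

*Step 1: reduction to normal errors.* For positive semidefinite $B$ and standard normal $\xi$, Lemma 1 of Laurent and Massart (2000) gives

$$P\big(|\xi^TB\xi-\operatorname{tr}B|>2\|B\|_{HS}\sqrt x+2\|B\|x\big)\le2e^{-x}. \tag{A.6}$$

Since $v$ is Lipschitz, $E\|P_mz\|^2=2m\int v+O(1)$. Hence, for fixed $M$ and uniformly in $m\le MN$, we have $\|P_mz\|^2=2m\int v+o_P(N)$.

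Summation by parts gives $\|P_m(\varepsilon-z)\|\le C\Delta_nm/\sqrt n$ and $|\langle Q_mg,\varepsilon-z\rangle|\le C\Delta_n/m$. Since $\Delta_n=o_P(N^{5/4})$, it follows that

$$\max_{m\le MN}m\,\big|(S_m-\|\varepsilon\|^2)-(S^0_m-\|z\|^2)\big|=o_P(N^{5/4}). \tag{A.7}$$

*Step 2: the central range.* By Lemma 4, $N^{-2}\sum|EZ_m^0|^2\to0$, where the sum is over $\delta N\le m\le N/\delta$. Every subsequence therefore has a further subsequence along which $EZ^0_{\lceil tN\rceil}/\sqrt N\to0$ for almost all $t$.

For almost all $(t_1,\dots,t_k)$, the ratios $t_i/t_j$ with $i\ne j$ are irrational. The corresponding covariance limits in Lemma 5 do not depend on the positions within the two windows, so they cancel when differences are taken. Thus Lemma 3 applies. By (A.1) and (A.7), uniformly in this range,

$$nR_m/r_n=(1+o(1))\operatorname{rg}(Z_m^0)/r_n+o_P(1).$$

This gives the asserted limit law restricted to $[\delta,1/\delta]$. It also shows that $\min_m nR_m=O_P(r_n)$.

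*Step 3: the other ranges.* By (A.1), it remains to show for fixed $M$ that $|Z_m|\le Mr_n$ is unlikely to occur outside $[\delta N,N/\delta]$ when $\delta$ is small. For large $m$, (A.4) gives

$$\sum_{m>N/\delta}P(|Z_m|\le Mr_n)\le C_M\delta^{w/2-1}. \tag{A.8}$$

Next let $m\to\infty$ with $m\le N$. By Lemma 4(a) and (A.5),

$$\frac{m^4}n\Big\|\sum_{j=0}^wa_jQ_{m+j}g\Big\|^2\to\sum_{k\ne0}\hat\psi_k^2\int_0^1h(x)^2\Big|\sum_ja_je(kjx)\Big|^2dx .$$

This form is positive definite, because a nonzero trigonometric polynomial has finitely many zeros in $[0,1]$. The same argument with weight $v$, together with Lemma 3, shows that the eigenvalues of $\Gamma(t)$ are of order $t+t^{-4}$. In particular, $(\det\Gamma)^{-1/2}$ is integrable exactly when $w\ge3$.

For a large fixed $m_0$ and $m_0\le m\le N$, integrating the bound in Lemma 2(b) now shows that the density of $Z_m^0$ is at most $C(m^2/\sqrt n)^w$. Outside an event of vanishing probability, (A.7) shows that $|Z_m|\le Mr_n$ implies $|Z_m^0|\le(M+1)r_nN/m$. The probability of the latter event for some $m_0\le m\le\delta N$ is at most

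$$C_M\sum_{m\le\delta N}(r_nNm/\sqrt n)^w\le C_M\delta^{w+1}.$$

Finally, fix $m<m_0$. If this window is not blind, then $\|(P_{m+i}-P_m)g\|^2\ge cn$ for some $i\le w$. By (M3), $S_{m+i}-S_m$ differs by $o_P(\sqrt n)$ from a normal variable with variance at least $cn$. Since $r_n=o(\sqrt n)$, we obtain $P(|Z_m|\le Mr_n)\to0$. This last step is not needed in part (c). Letting $\delta\to0$ proves the limit law in both (a) and (c).

*Step 4: the loss.* We have $nL(m)=\|Q_mg\|^2+\|P_m\varepsilon\|^2$. By Step 1 and Lemma 4, uniformly on compact subsets of $(0,\infty)$,

$$\frac nNL(\lceil tN\rceil)\to\frac{\int h^2}{720\,t^4}+2t\int v\quad\text{in probability}.$$

For $m\le N$, we have $\|Q_mg\|^2\ge cnm^{-4}$. Here we use that $b(m)>0$ for each fixed $m$, since $g$ is smooth and nonlinear.

For large $m$, condition on $(\eta_p)$. The cell sums of the errors, divided by the square roots of the cell sizes, are independent. By the Paley–Zygmund inequality, each exceeds a fixed positive constant in modulus with probability at least $c$, whatever its mean. Thus

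$$P(\|P_m\varepsilon\|^2\le cm)\le e^{-cm}. \tag{A.9}$$

Consequently $nL(m)/N$ is uniformly large outside $[\delta N,N/\delta]$ when $\delta$ is small. The limiting loss is minimized at $t_0$, and (3.1) follows.

*Step 5: blind windows.* If $m$ belongs to a blind window, then $\Pi_mg=\Pi_1g$. Hence $S_1-S_m=\|(P_m-P_1)y\|^2=O_P(1)$, by the proof of Lemma 4(b) and by (M3). Thus $\min_m nR_m=O_P(1)$. The bound (A.4) is summable in $m$, which proves (b). ∎

**Proof of Theorem 2.** (a) Now $\Delta_n=0$. The restriction $w\ge4$, as opposed to $w\ge3$, was used only to absorb the error in (A.7). This settles $w=3$.

For $w\le2$, apply Lemma 3 with $z_0=(2i\sigma^2)_{i\le w}$. On compact ranges of $m/N$, we have $\hat\sigma_m^2-\sigma^2=O_P(n^{-1/2})=o_P(r_n)$ uniformly, so Step 2 remains valid. Hence, for all $M>1/\delta$,

$$\limsup P(\delta\le m^*/N\le1/\delta)\le\int_\delta^{1/\delta}(\det\Gamma)^{-1/2}\Big/\int_\delta^M(\det\Gamma)^{-1/2}.$$

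The denominator diverges as $M\to\infty$. Step 4 completes the proof.

(b) The ratios $S_{m+1}/S_m$ are independent, with $\mathrm{Beta}((n-2m-2)/2,1)$ distributions. Therefore

$$\log\frac{\hat\sigma^2_{m+1}}{\hat\sigma^2_m}=\frac{2(1-E_m)}{n-2m-2}+O(n^{-2}),$$

where the $E_m$ are independent standard exponential variables. Also $\max_m|\hat\sigma_m^2-\sigma^2|=o_P(1)$. Let $\rho_m$ be the range of the partial sums of $1-E_m,\dots,1-E_{m+w-1}$, including zero. Uniformly in $m$,

$$(n-2m)R_m/(2\sigma^2)=(1+o_P(1))\rho_m+O_P(n^{-1}\log n).$$

The density of $1-E_m$ is bounded, and is positive and continuous at zero. The factorial moment argument of Lemma 3 shows that the points $(m/n,n^{1/w}\rho_m)$ converge to a Poisson process with intensity $c\,dt\,d(r^w)$ over $0\le t\le1/3$. The point minimizing $r/(1-2t)$ has the stated location law. ∎

**Proof of Theorem 3.** Put $W_k=S_{k+d_k}-S_k$. By (A.1), uniformly in $k\le2\sqrt n$,

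$$n(\hat\sigma^2_{k+d_k}-\hat\sigma_k^2)=(1+o(1))W_k+O_P(k^{1/3}).$$

On compact ranges of $k/N$, (A.7) allows us to replace $W_k$ by $W_k^0$. Lemma 4 and $d_k=o(\sqrt N)$ give $N^{-2}\sum(EW_k^0)^2\to0$ on these ranges. The pairs $(k,k+d_k)$ are nonresonant, so Lemma 5 gives

$$N^{-1}\operatorname{Var}W^0_{\lceil tN\rceil}\to4v^2(\kappa t+t_0^5t^{-4}).$$

The centered and normalized variables at $t$ and $t'$ are asymptotically independent when $t'/t$ is irrational. As normal polynomials of degree two with bounded variances, they have bounded moments of every order. By dominated convergence, the variance of the average of their squares over any compact interval tends to zero. Sums of squares are monotone in their endpoints. Hence, uniformly on compact sets and in probability,

$$\frac{n^2}NV(\lceil tN\rceil)\to4v^2\Big(\frac32\kappa t+\frac7{24}t_0^5t^{-4}\Big).$$

The unique minimizer satisfies $(t/t_0)^5=7/(9\kappa)=245/186$.

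It remains to exclude the other $m$. Each interval $(m,2m]$ contains a block $(2^{j/2},2^{(j+1)/2}]$ making up a fixed fraction of it. On an event where $\|y\|^2/n$ is bounded, $n^2V(m)\le MN$ implies that

$$|W_k|\le C_M(\sqrt N+k^{1/3}) \tag{A.10}$$

for at least half the indices in that block. By Markov's inequality, this has probability at most twice the largest individual probability.

For $k>N/\delta$, Lemma 2(a) and Esseen's inequality bound the probability of (A.10) by $C_M(\sqrt{N/k}+k^{-1/6})$. The sum over blocks is at most $C_M\sqrt\delta+o(1)$.

For $\log n\le k\le2\delta N$, Lemma 4(a) and (A.5) give $\|(Q_{k+d_k}-Q_k)g\|^2\ge cnk^{-4}$. By Lemma 2(b), $W_k^0$ has density at most $Ck^2/\sqrt n$. Outside a single event of vanishing probability, (A.7) and (A.10) imply $|W_k^0|\le C_MN^{3/2}/k$. This has probability at most $C_Mk/N$, and the sum over blocks is at most $C_M\delta$.

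Letting $\delta\to0$ proves the first assertion. Step 4 above gives the second. ∎

**Proof of Theorem 5(a).** We use the identities

$$(n-2m)(\hat\sigma_m^2-s_n^2)=S_m-\|\varepsilon\|^2+2ms_n^2, \tag{A.11}$$

$$S_m-\|\varepsilon\|^2=\|Q_mg\|^2+2\langle Q_mg,\varepsilon\rangle-\|P_m\varepsilon\|^2. \tag{A.12}$$

If there is a blind window, then $\hat m\le m^*=O_P(1)$. For fixed $m$, $\hat\sigma^2_m-s_n^2$ is $O_P(1/n)$ when $g$ is linear. Otherwise it converges in probability to $b(m)>0$.

Suppose that there is no blind window. The quantiles in (5.1) are uniformly bounded, so

$$S_{\hat m}\le S_{m^*}+O_P(m^*). \tag{A.13}$$

Uniformly in $m\le MN$, we have $|\langle Q_mg,z\rangle|\le\|Q_mg\|\,O_P(\sqrt{\log N})$ and $\|Q_mg\|^2\ge cnm^{-4}$. Together with Step 1, this gives

$$S_m-\|\varepsilon\|^2=(1+o_P(1))\|Q_mg\|^2+O_P(N).$$

By Theorem 1, the right side is $O_P(N)$ at $m=m^*$, and at least $-O_P(N)$ at $m=\hat m$. Now (A.11) and (A.13) give the rate $N/n=n^{-4/5}$. ∎

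## Appendix B. The Fractional Brownian Case

We may take $\sigma=1$. Let $N$ be as in Theorem 4, $r_n=N^{1/2-1/w}$ and $\lambda_m=(N/m)^{2H+1}$. Let $\Omega$ be the covariance matrix of $g$, and let $Q_D$ be the residual projection on a cell $D$.

**Proof of Theorem 4.** *Step 1: means and bounds.* Let $D,D'$ be cells of lengths comparable to $1/m$. In $Q_D\Omega Q_{D'}$, the covariance may be replaced by $-\tau^2|x-x'|^{2H}/2$. For separated cells, we may also subtract its linear Taylor polynomial in each variable. This gives

$$\|Q_D\Omega Q_{D'}\|_{HS}\le C\lambda_m\{1+m\operatorname{dist}(D,D')\}^{2H-4}. \tag{B.1}$$

Summing over cells gives $\|Q_m\Omega Q_m\|\le C\lambda_m$.

Let $f(k)$ be the expected residual sum of squares of a line fitted to $B_H(1),\dots,B_H(k)$, and interpolate $f$ linearly. By self-similarity, $f(k)\sim e_Hk^{2H+1}$ with $e_H>0$. Adding one observation increases the residual sum of squares by at most its squared prediction error. Hence $0\le f(k+1)-f(k)\le Ck^{2H}$.

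Each cell has $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ points, so

$$E\|Q_mg\|^2=\tau^2n^{-2H}mf(n/m)=(e_H+o(1))m\lambda_m\qquad(m=O(N)). \tag{B.2}$$

The exact formula and the bound on the increments of $f$ give $EZ_m=O(1)$ on compact ranges of $m/N$.

*Step 2: the central range.* For coefficient vectors $a,a'$ that each sum to zero,

$$\operatorname{Cov}\Big(\sum a_iS_{m_i},\sum a_j'S_{m_j'}\Big)=2\sum a_ia_j'\Psi(m_i,m_j'),$$

where

$$\Psi(m,m')=\operatorname{tr}(P_mP_{m'})+2\operatorname{tr}(Q_m\Omega Q_{m'})+\|Q_m\Omega Q_{m'}\|_{HS}^2 .$$

Expand this expression over pairs of cells, and rescale the domain by $N$. Since $\tau^2N^{-2H}=N/n$, each term is a Riemann sum. Its limit is a continuous function of the two cell lengths and their displacement. Only overlapping cells contribute to the traces, and (B.1) bounds the tails of the last term uniformly. Therefore, if $m/N\to t$ and $m'/N\to t'$,

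$$\Psi(m,m')=\sum_{j=0}^{m-1}\Phi(t,t';jm'/m)+o(N),$$

where $\Phi$ is continuous and has period one in its last argument.

The values $\{jm'/m\}$ are uniform on a grid of spacing $\gcd(m,m')/m$. This spacing tends to zero if $m'-m$ is a fixed nonzero integer, or if $t'/t$ is irrational. Windows at irrationally related positions are thus asymptotically uncorrelated. The limiting covariance for one window is

$$2t\Big\{\Phi(t,t;0)-\int_0^1\Phi(t,t;u)\,du\Big\}(I+\mathbf 1\mathbf 1^T).$$

The three parts of $\Phi(t,t;u)$ are homogeneous in $t$, of degrees $0$, $-2H-1$ and $-4H-2$. Hence the scalar factor is $2\kappa t+a_Ht^{-2H}+b_Ht^{-4H-1}$. The coefficients are nonnegative, since $\operatorname{tr}(A\Omega A)$ and $\operatorname{tr}(A\Omega A\Omega)$ are nonnegative for $A=Q_{m+1}-Q_m$.

Joint asymptotic normality follows as in Lemma 5, because $\|Q_m(I+\Omega)Q_m\|=O(1)$. Lemma 3 and (A.1) give the limit law on compact ranges.

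*Step 3: the other ranges.* Large $m$ are excluded by (A.8). For $m\le N$, take $A=\sum_{i=0}^w a_iP_{m+i}$ and the intervals underlying the sets $I_k,J_k$ in case (i) of Lemma 1. Place a rescaled copy $\phi_k$ of a fixed smooth nonnegative bump on each interval. For $F=\sum c_k\phi_k$,

$$\int|\hat F(\omega)|^2|\omega|^{2H+1}d\omega\le Cm^{2H+1}\int\{F^2+m^{-4}(F'')^2\}\le Cm^{2H}\sum c_k^2 .$$

For a signed measure $\nu$ on $[0,1]$ with total mass zero, the spectral representation of $B_H$ gives

$$\operatorname{Var}\int B_H\,d\nu=C_H\int|\hat\nu(\omega)|^2|\omega|^{-2H-1}d\omega. \tag{B.3}$$

The Cauchy–Schwarz inequality yields $\sum_k(\int\phi_k\,d\nu)^2\le Cm^{2H}\operatorname{Var}\int B_H\,d\nu$. The restriction on total mass is removed by adding an atom at zero, where $B_H$ and all the $\phi_k$ vanish.

Consequently the vector $g$ has the law of $c\tau m^{-H}\sum\xi_k\phi_k$ plus an independent normal vector, where the $\xi_k$ are independent standard normal. Condition on that vector and on the errors. Then $y^TAy$ is a quadratic polynomial in $\xi$. By Lemma 1, its matrix has a diagonal submatrix with at least $cm$ entries of modulus at least $c\lambda_m|a|$. As in Lemma 2(b),

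$$|E\exp(\mathrm i\,y^TAy)|\le(1+c\lambda_m^2|a|^2)^{-cm}.$$

The same decomposition gives $\operatorname{Var}(g^TAg)\ge cm\lambda_m^2|a|^2$, and hence $b_H>0$.

For a large fixed $m_0$ and $m_0\le m\le N$, the density of $Z_m$ is therefore at most $C(\sqrt m\lambda_m)^{-w}$. It follows that

$$\sum_{m_0\le m\le\delta N}P(|Z_m|\le Mr_n)\le\frac{C_M}N\sum_{m\le\delta N}(m/N)^{w(2H+1/2)}\le C_M\delta .$$

For fixed $m$, $(S_{m+1}-S_m)/n$ converges in probability to $b(m+1)-b(m)$. This is a nonzero quadratic form in finitely many linearly independent integrals of the path. By (B.3), these integrals have a nondegenerate normal law, so the form is nonzero almost surely. Since $r_n=o(n)$, bounded $m$ are also excluded. This proves the limit law.

*Step 4: the loss.* By (A.6), (B.1) and (B.2), for $m\le MN$ the quantity $\|Q_mg\|^2$ is within a factor two of its mean, except with probability at most $2e^{-cm}$. For fixed $m$, it is of exact order $n$ in probability. Hence, with probability tending to one,

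$$\min_{m\le MN}\|Q_mg\|^2\ge c_MN. \tag{B.4}$$

Together with (A.9), this gives $nL_{\min}\ge cN$. On compact ranges of $m/N$, the same bounds give $\max nL(m)=O_P(N)$. ∎

**Proof of Theorem 5(b).** By (A.6), (A.11), (A.12) and (B.4), uniformly in $m\le MN$,

$$(n-2m)(\hat\sigma_m^2-s_n^2)=(1+o_P(1))\|Q_mg\|^2+o_P(N).$$

Since $\hat m\le m^*=O_P(N)$, (B.4) gives the lower bound. At $m=m^*$, the right side is $O_P(N)$ by Theorem 4, and (A.13) transfers this upper bound to $\hat m$. Finally, $N/n$ is proportional to $n^{-2H/(2H+1)}$. ∎

## References

Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. *J. Soc. Française Statist.* **160**(3), 1–106.

Arlot, S. and Lerasle, M. (2016). Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* **17**(208), 1–50.

Bakushinskii, A. B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* **24**, 181–182.

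Bauer, F. and Reiß, M. (2008). Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems* **24**, 055009.

Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* **19**, 247–288.

Breiman, L. and Meisel, W. S. (1976). General estimates of the intrinsic variability of data in nonlinear regression models. *J. Amer. Statist. Assoc.* **71**, 301–307.

Caron Parte, E., Dedecker, J. and Michel, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* **9**, 290–308.

Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* **50**, 333–355.

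Hart, J. D. (1991). Kernel regression estimation with time series errors. *J. Roy. Statist. Soc. Ser. B* **53**, 173–187.

Kallenberg, O. (1973). Characterization and convergence of random measures and point processes. *Z. Wahrsch. Verw. Gebiete* **27**, 9–21.

Kindermann, S. and Neubauer, A. (2008). On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. *Inverse Probl. Imaging* **2**, 291–299.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34**, 33–58.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

Müller, H.-G. and Zhao, P.-L. (1999). Domain splitting in regression analysis. *Statistica Sinica* **9**, 571–594.

Opsomer, J., Wang, Y. and Yang, Y. (2001). Nonparametric regression with correlated errors. *Statist. Sci.* **16**, 134–153.

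Politis, D. N., Romano, J. P. and Wolf, M. (1999). *Subsampling.* Springer, New York.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12**, 1215–1230.
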